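# Private Structured-Subset Retrieval Encodes Every Matroid: Undecidability of Exact Capacity and Insufficiency of Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Structured-Subset Retrieval (PSSR), $N$ non-colluding servers store the same $K$ messages, and a user privately retrieves one member of a known family of $D$-subsets. Issa and Heidarzadeh gave an explicit upper bound $R^*$ on the rate of single-round, zero-error schemes and left its tightness open. From any matroid we construct a demand family with the following properties, for every $N\ge2$ and every finite field. The capacity equals $R^*$ if and only if the matroid is almost entropic. The linear capacity equals $R^*$ if and only if the matroid is almost multilinear over the field. Some linear scheme attains $R^*$ if and only if the matroid is multilinear over the field. Combined with known theorems on matroids, this shows that no algorithm decides whether the capacity of a given family equals $R^*$. It also shows that the linear capacity can depend on the characteristic, that nonlinear schemes can exceed the linear capacity over every field, and that the subpacketization needed to attain $R^*$ linearly has no computable bound. In our families $D$ is unbounded, and two of the candidate demands together contain all but one message. If two candidate demands contain every message, the bound is always tight.

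## I. Introduction

The capacity of Private Information Retrieval (PIR) from replicated, non-colluding servers has a closed form, and linear schemes attain it over any field [2]. For Multi-message PIR (MPIR), in which any $D$ of the $K$ messages may be requested, the same holds when $D\ge K/2$ or $D\mid K$ [3].

Issa and Heidarzadeh [1] introduced PSSR, in which the candidate demands form an arbitrary family of $D$-subsets. Following the argument of [4], they obtained an upper bound $R^*$ on the rate, and they obtained a lower bound from a linear program. The bounds meet for contiguous blocks [5]. When the database must also be protected from the user, the optimal rate is $1-1/N$ for every family [6]. For PSSR itself, [1] asks whether the bounds are tight, how much subpacketization a given rate requires, and whether algebraic codes help.

We show that these questions contain the representation problems of matroid theory. Theorem 1 turns each matroid into a demand family for which tightness of $R^*$ is equivalent to representability of the matroid. Nonlinear schemes correspond to representations by random variables, and linear schemes to representations by subspaces. The undecidability theorems of Yashfe [7] and of Kühne and Yashfe [8] then apply. In particular, no effectively constructed linear program can give the PSSR capacity of every family.

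Matroids and entropy functions have been encoded before in network coding [12]–[14] and index coding [15], [16]. Our use of the Fano, non-Fano and Vámos matroids comes from that literature. Those reductions impose constraints through the network topology or the receivers' side information. In PSSR every server holds everything and the user holds nothing, so the constraints must come from privacy alone. Within PIR, nonlinear schemes are known to improve the storage–download tradeoff [10], [11], although they do not increase the classical capacity [10]. Here they increase the capacity itself, with no storage constraint.

The proof has two parts. The converse combines the standard PIR recursion with submodularity. It shows that, at rate $R^*$, the uncertainty left by a single server's answer reproduces the rank function of the matroid. The scheme arranges three-message sums, as in [2], using cyclic index shifts similar to those of [17]. It adds a possibly nonlinear function, evaluated on the same inputs at every server whenever those inputs are interference. The answers are then compressed to their joint entropy.

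## II. Problem Setup

We use the model of [1]. Entropies and logarithms are to base $q$, and $\overline U=[1:K]\setminus U$.

Each of $N\ge2$ servers stores independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^L$. The user wants $X_W$, where $W$ belongs to a known family $\mathcal W=\{W_1,\dots,W_E\}$ of $D$-subsets. The user draws queries $Q_1,\dots,Q_N$ independently of the messages. Server $n$ returns an answer $A_n$ that is a function of $Q_n$ and the messages. There are two requirements.

- *Correctness:* the queries and answers determine $X_W$.
- *Privacy:* for each $n$, the distribution of $Q_n$ is the same for all $W\in\mathcal W$.

Query alphabets may be taken finite, since a query can be replaced by the partition of databases that its answer induces. The rate is $DL/\sum_nH(A_n\mid Q_n)$, and $L$ is the subpacketization level. The capacity $C$ is the supremum of the rate over all $L$ and all schemes. The linear capacity $C_{\rm lin}$ is the supremum over schemes whose answers are $\mathbb F_q$-linear in the messages. By [1, Theorem 1], whose converse applies to all schemes, $C\le R^*$, where

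$$
\frac D{R^*}=\max_\pi\sum_{j=1}^E\frac1{N^{j-1}}\Big|W_{\pi(j)}\setminus\bigcup_{k<j}W_{\pi(k)}\Big| \tag{1}
$$

and $\pi$ ranges over the permutations of $[1:E]$.

Let $M$ be a matroid with finite ground set $G$, rank function $r$, rank $\rho$, and bases $B_1,\dots,B_m$. Define

$$
\nu(S):=\min_i|S\cap B_i|=\rho-r(G\setminus S).
$$

A *cocircuit* is a minimal set $J$ that meets every basis. It satisfies $\nu(J)=1$. A *coloop* is an element that lies in every basis. For every $i$ and every $e\in B_i$, some cocircuit meets $B_i$ exactly in $e$, because $(G\setminus B_i)\cup\{e\}$ meets every basis.

Let $\overline{\Gamma^*}$ be the closure of the set of entropy functions $S\mapsto H(\xi_S)$ of finitely valued random variables $(\xi_e)_{e\in G}$. It is a convex cone [18]. A *linear rank function* has the form $S\mapsto\dim\sum_{e\in S}V_e$, where the $V_e$ are subspaces of a finite-dimensional $\mathbb F_q$-space. Following [9], $M$ is

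- *almost entropic* if $r\in\overline{\Gamma^*}$;
- *multilinear over $\mathbb F_q$* if $tr$ is a linear rank function for some positive integer $t$;
- *almost multilinear over $\mathbb F_q$* if $r$ is a limit of functions $h/t$, with $h$ a linear rank function and $t$ a positive integer.

Each property is preserved by restriction and by direct sum. We may therefore add a coloop and a pair of parallel elements as direct summands when needed. **From now on, $M$ has a coloop and $m\ge2$.** In particular, $\rho\ge2$.

## III. Main Results

We identify messages with their labels. The family $\mathcal W_M$ has the following *core messages*:

$$
a_e,\ b_e\quad(e\in G),\qquad c_{i,e}\quad(i\in[1:m],\ e\in B_i),\qquad d_i\quad(i\in[1:m]).
$$

Let $s=2|G|+m\rho+m$ be their number. Put

$$
T=\{a_e,b_e:e\in G\},\qquad c(S)=\{c_{i,e}:i\in[1:m],\ e\in S\cap B_i\}.
$$

There is one candidate demand for each basis, and there are two for each cocircuit. We specify them by their complements:

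$$
\begin{aligned}
\overline W_i&=\{d_1,\dots,d_m\}\cup\{c_{i,e}:e\in B_i\}\cup P_i, && i\in[1:m],\\
\overline W_{J,\sigma}&=T\cup c(J)\cup P_{J,\sigma}, && J\text{ a cocircuit},\ \sigma\in\{1,2\}.
\end{aligned}
$$

The sets $P_i$ and $P_{J,\sigma}$ are pairwise disjoint sets of new *padding messages*, sized so that every complement has exactly $s$ elements. The database consists of the core and padding messages, and $D=K-s$. The construction does not depend on $N$ or $q$.

**Theorem 1.** *For every $N\ge2$ and every prime power $q$, the family $\mathcal W_M$ satisfies*

$$
\frac D{R^*}=D+\frac{s-1}N+\frac1{N^2}. \tag{2}
$$

*Moreover:*

*(a) $C=R^*$ if and only if $M$ is almost entropic.*

*(b) $C_{\rm lin}=R^*$ if and only if $M$ is almost multilinear over $\mathbb F_q$.*

*(c) Some linear scheme has rate exactly $R^*$ if and only if $M$ is multilinear over $\mathbb F_q$.*

*The schemes in the "if" directions can be taken balanced: all servers receive queries of one length and return answers of one fixed length.*

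**Theorem 2.** *There are four demand families with the following respective properties, for every $N\ge2$.*

*(a) $C_{\rm lin}=R^*$ if and only if $q$ is even.*

*(b) $C_{\rm lin}=R^*$ if and only if $q$ is odd.*

*(c) $C_{\rm lin}<C=R^*$ for every $q$.*

*(d) $C<R^*$ for every $q$.*

**Theorem 3.** *Fix $N\ge2$ and $q$. The following hold even for the families $\mathcal W_M$ alone.*

*(a) No algorithm decides, given a demand family, whether $C=R^*$.*

*(b) No algorithm decides, given a demand family, whether some linear scheme has rate $R^*$.*

*(c) There is no computable function $\phi$ such that every family admitting a linear scheme of rate $R^*$ admits one with $L\le\phi(K)$.*

**Remark 1.** The undecidable instances are one message away from a solved case. If two candidate demands cover $[1:K]$, then $D\ge K/2$, formula (1) equals $D+(K-D)/N$, and the MPIR scheme of [3] attains it. In $\mathcal W_M$, two candidate demands cover $K-1$ messages.

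**Remark 2.** The number $R^*$ is a computable rational. Theorem 3(a) therefore rules out any procedure that builds, from each family, a finite rational linear program whose value is $C$. It does not rule out approximating $C$.

**Remark 3.** For $q=2$, every linear scheme has coefficients in $\{0,1\}$. Hence, for $q=2$, Theorem 3(b) and (c) hold for the balanced $\{0,1\}$-linear schemes defined in [1, Section II]. By comparison, the divisibility argument behind [1, Theorem 2], applied at the rate in (2), gives only $L\ge N^3$.

## IV. Converse Proofs

This section proves (2) and the three "only if" statements of Theorem 1.

### A. Evaluating the Rate Bound

Any two complements intersect. Two of basis type share the messages $d_i$, two of cocircuit type share $T$, and

$$
\overline W_i\cap\overline W_{J,\sigma}=\{c_{i,e}:e\in B_i\cap J\}\ne\emptyset. \tag{3}
$$

So in (1) the first set contributes $D$, and the second adds at most $s-1$ of the other $s$ messages. Every later message has weight at most $N^{-2}$. This proves "$\le$" in (2).

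For equality, choose $J$ with $|B_1\cap J|=1$ and begin the ordering with $W_{J,1},W_1,W_2$. The only message missed by the first two sets has the form $c_{1,e}$, and it belongs to $W_2$.

### B. Structure Forced by the Optimal Rate

For a scheme and a set $U$ of messages, define

$$
g(U)=\frac1L\sum_{n=1}^NH(A_n\mid Q_n,X_{\overline U}).
$$

By privacy, $g$ does not depend on the demand. The rate is $D/g([1:K])$. The inequality in the next lemma is the usual recursion of [1], [2], [4].

**Lemma 1.** *The function $g$ is submodular, $g(\emptyset)=0$, and*

$$
g(U)\ge|U\cap W|+\frac1N\,g(U\setminus W)\qquad\text{for all }U\text{ and all }W\in\mathcal W. \tag{4}
$$

*Proof.* We have $H(A_n\mid Q_n,X_V)=H(A_n,X_V\mid Q_n)-|V|L$. This is submodular in $V$, hence in $U=\overline V$, and it vanishes for $V=[1:K]$.

Now let the demand be $W$, and write $Q$ and $A$ for all queries and all answers. The messages are independent of $Q$, so $H(A_n\mid Q_n,X_V)=H(A_n\mid Q,X_V)$. Subadditivity and correctness give

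$$
Lg(U)\ge H(A\mid Q,X_{\overline U})=L|U\cap W|+H(A\mid Q,X_{\overline U\cup W}).
$$

The last entropy is at least $H(A_n\mid Q,X_{\overline U\cup W})$ for each $n$. Averaging over $n$ gives (4). ∎

**Lemma 2.** *Let $g$ be any function with the properties in Lemma 1 for the family $\mathcal W_M$, and suppose $g([1:K])=D/R^*$. Then, for every $S\subseteq G$,*

$$
g(T\cup c(S))=|T|+|c(S)|-\Big(1-\frac1N\Big)\nu(S). \tag{5}
$$

*Proof.* Define

$$
\delta(U)=\frac{|U|-g(U)}{1-1/N},\qquad\psi(S)=\delta(T\cup c(S)).
$$

Both functions are supermodular, and $\delta(\emptyset)=0$. We must show $\psi=\nu$.

*Step 1: an upper bound.* Let $U$ consist of $T\cup c(S)$ and any of the sets $P_{J,\sigma}$. The set $U\setminus W_i=\{c_{i,e}:e\in S\cap B_i\}$ is contained in $W_{i'}$ for $i'\ne i$. Applying (4) with $W_i$ and then with $W_{i'}$ gives

$$
g(U)\ge|U|-|S\cap B_i|+\frac{|S\cap B_i|}N.
$$

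Choosing $i$ to minimize $|S\cap B_i|$, we obtain

$$
\delta(U)\le\nu(S). \tag{6}
$$

In particular, $\psi\le\nu$.

*Step 2: cocircuits.* Apply (4) with $U=[1:K]$ and use (2). This gives

$$
g(\overline W_{J,\sigma})\le s-1+\frac1N, \tag{7}
$$

that is, $\delta(\overline W_{J,\sigma})\ge1$. The sets $\overline W_{J,1}$ and $\overline W_{J,2}$ intersect in $T\cup c(J)$. By (6), their union has $\delta\le\nu(J)=1$. Supermodularity now gives $\psi(J)\ge1+1-1=1$.

*Step 3: monotonicity.* Given $c_{i,e}$, choose a cocircuit $J$ with $J\cap B_i=\{e\}$. By (3) and (4),

$$
g(\overline W_{J,1})\ge s-1+\frac1N\,g(\{c_{i,e}\}).
$$

Comparison with (7) gives $\delta(\{c_{i,e}\})\ge0$. By supermodularity, adding $c_{i,e}$ to a set cannot decrease $\delta$. Hence $\psi$ is nondecreasing.

*Step 4: the empty set.* Let $e_0$ be a coloop, so that $\{e_0\}$ is a cocircuit. Since $\rho\ge2$, there is another cocircuit $J$, and $e_0\notin J$ by minimality. Steps 1 and 2 give

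$$
\psi(\emptyset)\ge\psi(\{e_0\})+\psi(J)-\psi(J\cup\{e_0\})\ge1+1-2=0.
$$

*Step 5: all sets.* We prove $\psi(S)\ge\nu(S)$ by induction on $|S|$. If $\nu(S)=0$, this follows from Steps 3 and 4. Otherwise $S$ contains a cocircuit $J$. Choose $e\in J$, and note that $\psi(J\setminus\{e\})\le\nu(J\setminus\{e\})=0$. Then

$$
\psi(S)\ge\psi(S\setminus\{e\})+\psi(J)-\psi(J\setminus\{e\})\ge\nu(S\setminus\{e\})+1\ge\nu(S).\qquad∎
$$

### C. Recovering a Representation

For a set function $h$ on $G$, its *tight part* is

$$
(\tau h)(S)=h(S)-\sum_{e\in S}\big(h(G)-h(G\setminus\{e\})\big).
$$

The map $\tau$ is linear, and it annihilates every function of the form $S\mapsto\sum_{e\in S}w_e$. We use the theorem of Matúš and Csirmaz [20] that $h\in\overline{\Gamma^*}$ implies $\tau h\in\overline{\Gamma^*}$.

The map $\tau$ also preserves linear rank functions. To see this, let $h$ be the rank function of $(V_e)$. Put $V'_e=V_e\cap\sum_{e'\ne e}V_{e'}$ and write $V_e=V'_e\oplus V''_e$. If $\sum_e(v'_e+v''_e)=0$, then each $v'_e+v''_e$ lies in $V'_e$, so each $v''_e=0$. Also $\dim V''_e=h(G)-h(G\setminus\{e\})$. Hence $(V'_e)$ has rank function $\tau h$.

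For a scheme for $\mathcal W_M$, let $O$ be the complement of $T\cup c(G)$, and define

$$
h(S)=\frac1L\sum_{n=1}^NH(X_{c(S)}\mid A_n,Q_n,X_O).
$$

This is a nonnegative combination of entropy functions of the variables $(X_{c(\{e\})})_{e\in G}$, one for each $n$ and each value of the conditioning variables. Thus $h\in\overline{\Gamma^*}$.

If the scheme is linear, each of these conditional distributions is uniform on an affine subspace, so its entropy function is a linear rank function. In that case $h$ belongs to the convex cone $\Lambda_q$ generated by the linear rank functions.

By the chain rule,

$$
h(S)=N|c(S)|-g(T\cup c(G))+g(T\cup c(G\setminus S)). \tag{8}
$$

Take a sequence of schemes whose rates tend to $R^*$. Since $0\le g\le NK$, we may assume that their functions $g$ converge. The limit satisfies the hypotheses of Lemma 2. By (5) and (8), the functions $h$ converge to

$$
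h_\infty(S)=(N-1)|c(S)|+\Big(1-\frac1N\Big)r(S).
$$

The first term is annihilated by $\tau$. If $G_0$ is the set of coloops, then $r(S)=(\tau r)(S)+|S\cap G_0|$. Therefore

$$
r(S)=\frac N{N-1}(\tau h_\infty)(S)+|S\cap G_0|. \tag{9}
$$

The last term is both a linear rank function and an entropy function. Hence $r\in\overline{\Gamma^*}$, which proves "only if" in (a).

If the schemes are linear, (9) places $r$ in the closure of $\Lambda_q$. Approximate the coefficients by rationals, clear denominators, and take direct sums of subspace arrangements. This shows that $M$ is almost multilinear, which proves "only if" in (b).

If one linear scheme has rate $R^*$, no limit is needed, and $r\in\Lambda_q$. So $r$ is a nonnegative combination of finitely many linear rank functions. The admissible coefficient vectors form a nonempty rational polyhedron, which contains a rational point. Clearing denominators shows that $M$ is multilinear, which proves "only if" in (c).

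## V. Achievability Proofs

We convert a representation of $M$ into a function $f$, build a private scheme around $f$, and compress its answers.

We use the following standard covering fact twice. A finite abelian group $\mathcal A$ is covered by $1+\lfloor(|\mathcal A|/|Z|)\ln|\mathcal A|\rfloor$ translates of any nonempty subset $Z$. Indeed, that many independent uniform translates leave fewer than one point uncovered in expectation.

### A. Syndrome Maps

Let $\ell\ge1$ and $0\le\lambda\le\ell$ be integers. An *$(\ell,\lambda)$-syndrome map* for $M$ is a function $f$ on $(\mathbb F_q^\ell)^G$ with two properties.

- **(S1)** For every basis $B_i$, the pair $(f(y),y_{B_i})$ determines $y$.
- **(S2)** For uniform $y$ and every cocircuit $J$, we have $H(f(y)\mid y_{G\setminus J})\le|J|\ell-\lambda$.

**Lemma 3.** *If $M$ is almost entropic, it has syndrome maps with $\lambda/\ell$ arbitrarily close to $1$. If $M$ is almost multilinear over $\mathbb F_q$, these maps can be taken linear. If $M$ is multilinear over $\mathbb F_q$, it has a linear syndrome map with $\lambda=\ell$.*

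*Proof.* Fix a small $\eta>0$. Write $Z_S$ for the projection of a set $Z$ onto the coordinates in $S$. For arbitrarily large $t$ and $\ell=\lceil(1+\eta)t\rceil$, we first find $Z\subseteq(\mathbb F_q^\ell)^G$ such that

$$
\big|\log|Z_S|-t\,r(S)\big|\le\eta t\qquad(S\subseteq G), \tag{10}
$$

and such that each projection $Z\to Z_S$ has fibers of equal size.

Suppose $M$ is almost entropic. We use type classes, as in [21]. Choose $(\xi_e)$ with rational joint probabilities and with entropy function within $\eta/2$ of $r$. For $t$ a multiple of the common denominator, let $Z$ be the set of length-$t$ sequences with exactly this joint empirical distribution.

Then $Z_S$ is the type class of $\xi_S$, so $\log|Z_S|=tH(\xi_S)+O(\log t)$. This gives (10) for large $t$. Permutations of the $t$ positions act transitively on $Z$ and commute with the projections, so the fibers have equal size. Finally, $|Z_{\{e\}}|\le q^\ell$, so each coordinate can be relabeled injectively in $\mathbb F_q^\ell$.

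Cover $(\mathbb F_q^\ell)^G$ by $O(t)\,q^{|G|\ell}/|Z|$ translates of $Z$. Let $f_0(y)$ be the index of the first translate $v+Z$ containing $y$. For $i\in[1:m]$, let $f_i(y)$ be the position of $y-v$ within its fiber of $Z\to Z_{B_i}$. By (10), $f_i$ takes at most $q^{2\eta t}$ values. The function $f=(f_0,f_1,\dots,f_m)$ satisfies (S1).

For (S2), put $F=G\setminus J$, so that $r(F)=\rho-1$. Given $f_0(y)$, the vector $y_F$ lies in a known translate of $Z_F$. Hence

$$
\begin{aligned}
H(f(y)\mid y_F)&=H(f(y),y_F)-|F|\ell\\
&\le|J|\ell-\log|Z|+\log|Z_F|+2m\eta t+O(\log t)\\
&\le|J|\ell-\big(1-(2m+2)\eta\big)t+O(\log t).
\end{aligned} \tag{11}
$$

Taking $\eta$ small and then $t$ large proves the first claim.

In the linear cases, choose subspaces $V_e\subseteq V$ whose rank function is within $\eta t$ of $tr$. Direct sums allow $t$ to be arbitrarily large. Let

$$
Z=\{(\varphi|_{V_e})_{e\in G}:\varphi\in V^*\},
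$$

with each $V_e^*$ embedded linearly in $\mathbb F_q^\ell$. Then $\dim Z_S=\dim\sum_{e\in S}V_e$, so (10) holds.

Let $f_0$ be the quotient map by $Z$. Let $f_i$ be a linear map of rank $\dim Z-\dim Z_{B_i}$ that is injective on $\{z\in Z:z_{B_i}=0\}$. Then (S1) holds, and (11) holds without the $O(\log t)$ term. If $M$ is multilinear, take $\eta=0$ and $\ell=\lambda=t$. ∎

### B. Scheme Description

Fix an $(\ell,\lambda)$-syndrome map $f$, and index the servers by $n\in\mathbb Z_N$. Let $L=N^3\ell$, and split each message into $N^3$ subpackets in $\mathbb F_q^\ell$.

For each message $x$, the user secretly labels the subpackets as $x(j,k,n)$, with $(j,k,n)\in\mathbb Z_N^3$. The labelings are uniformly random and independent across messages. We abbreviate $x(j,k,0)$ to $x(j,k)$.

A query gives, for every message $x$, the positions of $N^2$ distinct subpackets, arranged in an array $x[j,k]$ with $j,k\in\mathbb Z_N$. Put $\chi_0=0$, and $\chi_j=1$ for $j\ne0$. For all $j$ and $k$, the server returns:

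- **(A1)** $c_{i,e}[j,k]+\chi_j\,a_e[j,k]+\chi_k\,d_i[j,k]$, for all $i$ and all $e\in B_i$;
- **(A2)** $b_e[j,k]+\chi_j\,a_e[j,k]$, for all $e\in G$;
- **(A3)** $a_e[0,k]$ for all $e$, $d_i[j,0]$ for all $i$, and $p[j,k]$ for every padding message $p$;
- **(A4)** $f\big((a_e[j,k])_{e\in G}\big)$, if $j\ne0$.

### C. Subpacket Indexing

At server $n$, each array is filled by one of three rules.

| Rule | Entry $x[j,k]$ |
|---|---|
| fresh | $x(j,k,n)$ |
| row shift | $x(j+n,k)$ |
| column shift | $x(j,k+n)$ |

Demand messages always use the fresh rule. The interference messages are treated as follows.

- For demand $W_{J,\sigma}$, the messages $b_e$ with $e\notin J$ use the row shift. All others use the column shift.
- For demand $W_i$, the message $d_i$ and the messages $c_{i,e}$ use the row shift. All others use the column shift.

Each rule places distinct labels in an array. From one server's view, the arrays are therefore independent, uniformly random arrangements of distinct subpackets, whatever the demand. This proves privacy.

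### D. Recovery and Alignment

Set

$$
\Delta=N^2D\ell+Ns\ell-(N-1)\lambda.
$$

**Lemma 4.** *The scheme is correct. For every demand and every fixed realization of the queries,*

$$
H(A_\Sigma\mid A_{\mathbb Z_N\setminus\Sigma})\le|\Sigma|\,\Delta\qquad(\Sigma\subseteq\mathbb Z_N). \tag{12}
$$

*Proof.* Fix the labelings. To recover a demand message, it suffices to recover its array at every server. For padding messages, (A3) does this.

*Recovery for $W_{J,\sigma}$.* The demanded core messages are all $d_i$ and the $c_{i,e}$ with $e\notin J$.

1. Let $e\notin J$. At server $n$, (A2) with $j=0$ gives $b_e(n,k)$. The user thus knows every $b_e(j,k)$. Then (A2) and (A3) give the array of $a_e$ at every server.
2. For $e\in J\cap B_i$, put $u_{i,e}(j,k)=c_{i,e}(j,k)+\chi_ja_e(j,k)$. At server $n$, (A1) with $k=0$ gives $u_{i,e}(j,n)$. The user thus knows every $u_{i,e}(j,k)$.
3. For each $i$, choose $e\in J\cap B_i$, which is possible because $J$ is a cocircuit. At server $n$, (A1) with $k\ne0$ equals $u_{i,e}(j,k+n)+d_i[j,k]$. Together with (A3), this recovers $d_i$.
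4. For $e\notin J$, subtract the known entries of $a_e$ and $d_i$ from (A1) to recover $c_{i,e}$.

*Recovery for $W_i$.* The demanded core messages are $T$ and the $c_{i',e}$ with $i'\ne i$.

1. For $i'\ne i$, (A3) at server $n$ gives $d_{i'}(j,n)$. The user thus knows every $d_{i'}(j,k)$.
2. For $e\in B_i$, put $v_e(j,k)=c_{i,e}(j,k)+\chi_kd_i(j,k)$. At server $n$, (A1) with $j=0$ gives $v_e(n,k)$. The user thus knows every $v_e(j,k)$.
3. At server $n$, (A1) with $j\ne0$ equals $v_e(j+n,k)+a_e[j,k]$. This gives $a_e[j,k]$ for $e\in B_i$. By (A4) and (S1), the user obtains $a_e[j,k]$ for all $e\in G$. The entries with $j=0$ come from (A3).
4. Now (A2) recovers every $b_e$, and (A1) recovers every $c_{i',e}$ with $i'\ne i$.

*Joint entropy for $W_{J,\sigma}$.* Given the demand messages, all $N$ answers are functions of the following quantities, taken over all $j,k$:

- $a_e(j,k)$ and $b_e(j,k)$ for $e\notin J$, and $p(j,k)$ for $p\in P_{J,\sigma}$;
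- $u_{i,e}(j,k)$, $\ b_e(j,k)+\chi_ja_e(j,k)$, and $a_e(0,k)$, for $e\in J$;
- $f\big((a_e(j,k))_{e\in G}\big)$ for $j\ne0$.

The last item suffices even for nonlinear $f$. All the $a_e$ use the column shift, so every server evaluates $f$ on the same $N(N-1)$ inputs.

The first two items contain $N^2$ vectors of length $\ell$ per interference message, except that each $a_e$ with $e\in J$ accounts for only $N$. This makes $N^2s-N(N-1)|J|$ vectors. By (S2), each value of $f$ has entropy at most $|J|\ell-\lambda$ given the first item. Hence

$$
H(A\mid X_W)\le N^2s\ell-N(N-1)\lambda. \tag{13}
$$

*Joint entropy for $W_i$.* Given the demand messages, the answers are functions of $d_{i'}(j,k)$ for $i'\ne i$, $p(j,k)$ for $p\in P_i$, $v_e(j,k)$ for $e\in B_i$, and $d_i(j,0)$. These are $N^2s-N(N-1)$ vectors of length $\ell$. Since $\lambda\le\ell$, (13) holds again.

In both cases, adding $H(X_W)=N^3D\ell$ gives $H(A)\le N\Delta$.

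*Subsets of servers.* Shift the third label of each fresh message by one. Do the same to the first label of each row-shift message and to the second label of each column-shift message. This permutation of subpackets preserves the distribution of the database and turns $A_n$ into $A_{n+1}$ for every $n$. Thus $H(A_\Sigma)$ is invariant under cyclic shifts of $\Sigma$.

The $N$ shifts of $\Sigma$ cover each server $|\Sigma|$ times, so Shearer's inequality gives $NH(A_\Sigma)\ge|\Sigma|H(A)$. Applying this to the complement of $\Sigma$ yields

$$
H(A_\Sigma\mid A_{\mathbb Z_N\setminus\Sigma})=H(A)-H(A_{\mathbb Z_N\setminus\Sigma})\le\frac{|\Sigma|}NH(A)\le|\Sigma|\Delta.\qquad∎
$$

### E. Compressing the Answers

Slepian–Wolf coding has been used in PIR before [10], [11]. Here the compression maps must not depend on the demand or on the other servers' queries, and decoding must have zero error.

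**Lemma 5.** *Suppose a PSSR scheme satisfies (12) for every demand and every query realization, with $\Delta$ a positive integer. Then $C\ge DL/(N\Delta)$. If the scheme is linear, some linear scheme has rate at least $DL/(N\Delta)$. In both cases the new schemes keep the original queries, and all their answers have one fixed length.*

*Proof.* Call a pair consisting of a demand and a query realization a *configuration*. There are finitely many configurations. Privacy will be preserved because the queries are unchanged.

*General schemes.* Use messages of length $tL$, viewed as $t$ independent databases, and apply the same queries to each. Fix $\epsilon>0$. Server $n$ maps its $t$ answers to $\lceil t(\Delta+\epsilon)\rceil$ symbols by a random binning function $\beta_n$.

By (12), these rates strictly satisfy the Slepian–Wolf conditions in every configuration. The random-binning theorem [22] says that the average probability of failing to recover all the answers then tends to zero as $t\to\infty$. Let $\mathcal G$ be the set of databases on which recovery succeeds in every configuration. By a union bound, for large $t$ we can fix $\beta_1,\dots,\beta_N$ so that $\mathcal G$ contains at least half of all databases.

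Cover $\mathbb F_q^{tKL}$ by $O(t)$ translates of $\mathcal G$. Every server knows the database $X$, so every server can find the first translate $v+\mathcal G$ containing it. Each server sends the index of $v$ and its binned answers for the database $X-v$. The user recovers $X_W-v_W$, and hence $X_W$, without error. Each answer has length $t(\Delta+\epsilon)+O(\log t)$. Let $t\to\infty$ and then $\epsilon\to0$.

*Linear schemes.* In a given configuration, write $A_n=\Phi_nX$, padding with zero rows so that the size of $\Phi_n$ is fixed. Let $V_n$ be the row space of $\Phi_n$. By Rado's theorem on independent partial transversals [23], the largest dimension spanned by a choice of $\Delta$ vectors from each $V_n$ is

$$
\min_\Sigma\Big(|\Sigma|\Delta+\dim\sum_{n\notin\Sigma}V_n\Big).
$$

By (12), this equals $\dim\sum_nV_n$.

Let $\Theta_n$ be a matrix of indeterminates with $\Delta$ rows. It follows that the stacked matrix $(\Theta_n\Phi_n)_n$ has a minor of order $\dim\sum_nV_n$ that is a nonzero polynomial. Multiply these polynomials over all configurations. Over a large enough extension $\mathbb F_{q^t}$, some choice of $\Theta_1,\dots,\Theta_N$ makes the product nonzero.

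View messages of length $tL$ as vectors in $\mathbb F_{q^t}^L$, and let server $n$ send $\Theta_n\Phi_nX$. In every configuration these answers determine all the $\Phi_nX$, and hence $X_W$. Each answer is $\mathbb F_q$-linear and has length $t\Delta$. ∎

Lemmas 4 and 5 give

$$
\frac DC\le\frac{N\Delta}L=D+\frac sN-\frac{N-1}{N^2}\cdot\frac\lambda\ell.
$$

At $\lambda=\ell$, the right side equals (2). The scheme is linear whenever $f$ is linear. The three cases of Lemma 3 now give the three "if" statements, which completes the proof of Theorem 1. ∎

## VI. An Illustrative Example

### A. The Fano Family

Let $M$ be the Fano matroid with one added coloop, and take $N=q=2$. There are 28 bases and 8 cocircuits. The construction gives

$$
E=44,\qquad s=156,\qquad K=5140,\qquad D=4984,\qquad R^*=\frac{19936}{20247}.
$$

Take $\ell=\lambda=1$. Let $f$ be the four-bit syndrome of the binary $[7,3]$ simplex code, ignoring the coloop coordinate. The coordinates of any basis determine a codeword, which gives (S1). Each Fano cocircuit supports a nonzero codeword and $f$ ignores the coloop, which gives (S2).

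Fix $i$ and $e\in B_i\cap J$, and write $a,c,d$ for $a_e,c_{i,e},d_i$. Write $x_{jk}=x(j,k,0)$ and $x'_{jk}=x(j,k,1)$. The sums (A1) are as follows.

| $(j,k)$ | $W_{J,\sigma}$, server 0 | $W_{J,\sigma}$, server 1 | $W_i$, server 0 | $W_i$, server 1 |
|---|---|---|---|---|
| $(0,0)$ | $c_{00}$ | $c_{01}$ | $c_{00}$ | $c_{10}$ |
| $(1,0)$ | $c_{10}+a_{10}$ | $c_{11}+a_{11}$ | $c_{10}+a_{10}$ | $c_{00}+a'_{10}$ |
| $(0,1)$ | $c_{01}+d_{01}$ | $c_{00}+d'_{01}$ | $c_{01}+d_{01}$ | $c_{11}+d_{11}$ |
| $(1,1)$ | $c_{11}+a_{11}+d_{11}$ | $c_{10}+a_{10}+d'_{11}$ | $c_{11}+a_{11}+d_{11}$ | $c_{01}+a'_{11}+d_{01}$ |

For the cocircuit demand, subtraction across servers isolates subpackets of $d$. For the basis demand, it isolates subpackets of $a$. Here $L=8$ and $\Delta=20247$, so Lemma 5 gives a binary linear scheme of rate $8D/(2\Delta)=R^*$.

### B. Proof of Theorem 2

The Fano matroid is representable over every field of characteristic two, and the non-Fano matroid over every field of odd characteristic [23].

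Blasiak, Kleinberg and Lubetzky [16] proved two homogeneous linear inequalities for the rank functions of seven subspaces. The first holds in odd characteristic and is violated by the Fano rank function. The second holds in characteristic two and is violated by the non-Fano rank function. Such inequalities survive scaling and limits. So the Fano matroid is almost multilinear over $\mathbb F_q$ exactly when $q$ is even, and the non-Fano matroid exactly when $q$ is odd. Theorem 1(b) gives (a) and (b).

Both matroids are almost entropic, and so is their direct sum. The direct sum has both as restrictions, so it is almost multilinear over no finite field. Theorem 1(a) and (b) give (c).

For (d), take the Vámos matroid. Its ground set consists of four pairs $Y_1,\dots,Y_4$, each of rank 2. Any two pairs have joint rank 3, except that $r(Y_1\cup Y_2)=4$. Any three or more pairs have rank 4. The Zhang–Yeung inequality [19] states that

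$$
2I(Y_3;Y_4)\le I(Y_1;Y_2)+I(Y_1;Y_3,Y_4)+3I(Y_3;Y_4\mid Y_1)+I(Y_3;Y_4\mid Y_2).
$$

For these ranks it would read $2\le1$. The matroid is therefore not almost entropic, and Theorem 1(a) gives $C<R^*$. ∎

The construction of [1] has the same rate over every field. By part (a), it cannot attain $R^*$ for the Fano family, whereas the binary scheme above does. Algebraic coding therefore strictly improves on that construction.

## VII. Computational Complexity

We prove Theorem 3 using two known results.

- No algorithm decides whether a given finite matroid is almost entropic [7, Theorem 1 and the equivalent statement following it].
- For any fixed field, no algorithm decides whether a given matroid is multilinear over that field [8, Theorem 1.3].

The map $M\mapsto\mathcal W_M$ is computable. Parts (a) and (b) of Theorem 3 thus follow from parts (a) and (c) of Theorem 1.

For part (c), we show that the existence of a linear scheme of rate $R^*$ is decidable once $L$ is given. Replace each query by the row space of its answer matrix. This preserves correctness, privacy and rate. A scheme then consists of one probability distribution for each $W$, supported on the $N$-tuples of subspaces of $\mathbb F_q^{KL}$ whose sum contains the coordinate vectors of $X_W$.

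Privacy says that each server's marginal distribution is the same for all $W$. The rate condition says that the expected sum of the $N$ dimensions is $DL/R^*$. These are finitely many linear constraints with rational coefficients, so their feasibility is decidable.

If a computable bound $\phi$ existed, testing every $L\le\phi(K)$ would decide the problem in part (b), a contradiction. ∎

## VIII. Open Problems and Future Directions

Our construction needs unbounded $D$ and $E$. It does not determine the MPIR capacity, and it does not say whether tightness is decidable when $D$ or $E$ is fixed. The first case to examine is $D=2$, where a demand family is a graph.

The separations proved here are strict but small. The MPIR scheme of [3] applies to every $\mathcal W_M$, and its download exceeds (2) by only $(N-1)/N^2$ message lengths. It would be useful to know how large the advantage of nonlinear schemes can be for other families.

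Theorem 3 concerns exact equality. We do not know whether an algorithm can approximate the capacity of every family to any prescribed accuracy. A computable bound on the message length needed to come within $\epsilon$ of capacity would give such an algorithm.

Finally, our converse uses the independence of the queries from the messages. Whether Theorem 1 extends to multiround schemes remains open.

## References

[1] M. Issa and A. Heidarzadeh, "Private structured-subset retrieval," arXiv:2605.05160, 2026.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[3] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] Z. Chen, Z. Wang, and S. A. Jafar, "The asymptotic capacity of private search," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

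[5] M. Issa and A. Heidarzadeh, "Private contiguous-block retrieval," arXiv:2605.05169, 2026.

[6] M. Issa and A. Heidarzadeh, "Secure and private structured-subset retrieval: Fundamental limits and achievable schemes," arXiv:2605.09368, 2026.

[7] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[8] L. Kühne and G. Yashfe, "Representability of matroids by $c$-arrangements is undecidable," *Israel J. Math.*, 2022; arXiv:1912.06123.

[9] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465, 2022.

[10] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] C. Tian, H. Sun, and J. Chen, "A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems," arXiv:2301.02155, 2023.

[12] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

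[13] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[14] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. IEEE FOCS*, 2011.

[17] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[18] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

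[19] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[20] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1310.5957.

[21] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[22] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[23] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
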